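# A Gaussian Width Law for Augmentations, Flat Minima and Model Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained with one augmentation is often robust to perturbations it has never seen. Yoo and Yoon proposed that flat minima carry this effect, and asked which property of an augmentation produces them. For fully connected ReLU networks of any fixed depth and any width, we show that the property is the *Gaussian width* $w$ of the set of perturbations. We study the typical solution, a Gaussian network conditioned to fit the augmented data, under a condition that holds whenever a fixed teacher labels those data with a margin. Without augmentation, its flat radius in the first-layer weights is $O(1)$. With a symmetric convex augmentation, even one as large as the input, the radius is $\Theta(w)$. With a small convex augmentation it is $(1\pm\varepsilon)w$, and robustness has a sharp threshold: the network withstands an unforeseen family of small perturbations of Gaussian width below $(1-\varepsilon)w$, and fails on a convex one above $(1+\varepsilon)w$. In wide networks the sharp law needs no convexity, and flatness extends to all layers. We also obtain a generalization bound under distribution shift with no divergence term.

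## 1. Introduction

*Robustness to unforeseen shifts* is a main reason to augment training data, and it is hard to explain. Fitting perturbed inputs protects a model against those perturbations. It is not evident why it should protect against different ones.

Yoo and Yoon (2025) propose an explanation in three steps. Input perturbations can be exchanged for weight perturbations. An augmentation whose support contains a ball of radius $\gamma_{\mathcal A}$ around each input, which is their proximal-support (PSA) condition, therefore flattens the minimum. Flatness then gives robustness.

Each step leaves a question open. The exchange rests on a first-order Taylor approximation. The resulting flat radius depends on the Jacobians of the unknown solution. The final bound contains the total variation distance between source and target, so it is vacuous for a shift that leaves the source support.

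We prove all three steps for nonlinear networks, with matching converses. The analysis has two branches. **i)** We prove a duality, uniform over a large ball around initialization: an augmentation uses up an amount of flat radius equal to its Gaussian width (Theorem 1). **ii)** We show that flatness is exponentially expensive in volume, so a typical solution has only as much as the augmentation forces on it (Theorem 2). This determines which unforeseen shifts it survives (Theorem 3). The shift need not be contained in the augmentation, and the two may lie in orthogonal subspaces.

## 2. Preliminaries

### 2.1 Basic Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $g$ for a standard Gaussian vector. The network has $L\ge1$ hidden layers of width $m$ and activation $\sigma(t)=t_+$:

$$h_0=x\in\mathbb R^n,\qquad u_l=W_lh_{l-1},\qquad h_l=\sqrt{2/m}\,\sigma(u_l),\qquad f(x;\theta)=W_{L+1}h_L\in\mathbb R .$$

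Let $\mu$ be the standard Gaussian measure on $\theta=(W_1,\dots,W_{L+1})$. The training set $\{(x_i,y_i)\}_{i=1}^N$ has $|x_i|=1$ and $y_i=\pm1$. Except in Theorem 3(C), we assume that both labels occur. Positive constants $c,C$ depend only on $L$.

**Data augmentation.** An augmentation $\mathcal A$ assigns to each $x$, measurably, a nonempty compact set $A(x)$ of perturbations, the support of $\tilde x-x$. The *radius* and *Gaussian width* of a set are

$$\operatorname{rad}(A)=\max_{a\in A}|a|,\qquad w(A)=\mathbb E\max_{a\in A}\langle g,a\rangle .$$

We say that $\theta$ *fits* $A$ at $(x,y)$ if $yf(x+a;\theta)>0$ for all $a\in A$. Let $\Theta_{\mathcal A}$ be the set of $\theta$ that fit $A(x_i)$ at every training point. A *typical solution* is a draw from $\mu(\cdot\mid\Theta_{\mathcal A})$.

### 2.2 Model Flatness

The *flat radius* at $(x,y)$ is

$$b(x;\theta)=\inf\{|\Delta| : \Delta\text{ changes only }W_1,\ \ yf(x;\theta+\Delta)\le0\}.$$

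Define $b^{\rm all}(x;\theta)$ in the same way, with $\Delta$ allowed to change every layer. Let $b(\theta)$ and $b^{\rm all}(\theta)$ be their minima over the clean training points. These are the radii within which the training error stays zero, as in the $b$-flat minima used by Yoo and Yoon.

No augmentation makes *every* solution flat. Shrinking $W_1$ preserves all predictions and sends both radii to zero, as in Dinh et al. (2017). We therefore study typical solutions and solutions near initialization.

## 3. How Much Robustness Does an Augmentation Give?

### 3.1 Exchanging Input Perturbations for Parameter Perturbations

**Theorem 1** (Input–parameter duality). *Let $0<\eta\le c$, $R\ge1/\eta$ and $|x|=1$. Let $A$ be any nonempty compact set with $\operatorname{rad}(A)\le\eta^{10}$ and $w(A)\le R$. Call the network wide if $m\ge R^2/\eta^{16}$. For all $n$ and $m$, with probability at least $1-Ce^{-\eta^2R^2/2}$ over $\theta_0\sim\mu$, the following hold for both labels and all $\theta$ with $|\theta-\theta_0|\le R$.*

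**(A)** $\displaystyle\Big|\min_{a\in A}b(x+a;\theta)-\big(b(x;\theta)-w(A)\big)_+\Big|\le C\eta R.$ *In particular, $\theta$ fits $A$ if $b(x;\theta)>w(A)+C\eta R$.*

**(B)** *If $A$ is convex or the network is wide, and $\theta$ fits $A$, then $b(x;\theta)\ge w(A)-C\eta R$.*

**(C)** *If the network is wide, then $\big|b^{\rm all}(x;\theta)-b(x;\theta)/\sqrt{L+1}\big|\le C\eta R$.*

*Proof.* See Appendix B.1.

**Remark 1.1 (The theorem applies to any training algorithm).** Along any trajectory that stays in the ball, a network becomes robust to such perturbation sets in the order of their Gaussian widths, up to the stated error. This is so whichever set it is trained on.

### 3.2 From Augmentations to Flatness and Generalization

**Condition** (Gaussian width $w$, cost $\Lambda\ge1$). *We have $w(A(x_i))=w$ for all $i$, $\log(2N)\le w^2$, and*

$$\mu(\Theta_{\mathcal A})\ge e^{-\Lambda^2w^2}.\tag{1}$$

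Inequality (1) follows when the augmentation preserves labels with a margin.

**Proposition 1.** *Let $F(x)=\sum_{j\le s}\alpha_j\sigma(\langle v_j,x\rangle)$, with $|v_j|=1$ and $\sum_j|\alpha_j|\le1$. Suppose that $y_iF(x_i+a)\ge\kappa>0$ for all $i$ and all $a\in A(x_i)$. Suppose also that each $A(x_i)$ has radius at most $1$ and Gaussian width at most $w$, where $w\ge1$ and $\log(2N)\le w^2$. Then (1) holds with $\Lambda=\Lambda(L,s,\kappa)$, for every $n$ and every $m\ge\max(s,2)$.*

*Proof.* See Appendix B.4.

Fix $L$, $\Lambda$ and $\varepsilon\in(0,1)$. There are constants $c_0(L,\Lambda)\in(0,1)$, $\rho(L,\Lambda,\varepsilon)>0$ and $w_0(L,\Lambda,\varepsilon)$ for which the next two theorems hold **for all $n$, all $m$ and all $w\ge w_0$**. We call a set

- *centered* if it is convex, symmetric about $0$, and has radius at most $1$;
- *proximal* if its radius is at most $\rho$, and either it is convex or $m\ge(w/\rho)^2$.

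**Theorem 2** (Flatness of typical solutions).

**(A)** *Without augmentation, if the data can be fitted, a typical solution satisfies $\mathbb P(b(\theta)>t)\le e^{-t^2/2}$ for all $t\ge0$.*

*Under the Condition, a typical solution satisfies the following with probability at least $1-3e^{-\varepsilon w^2/3}$.*

**(B)** *If the sets $A(x_i)$ are centered, then $c_0w\le b(\theta)\le2\Lambda w$.*

**(C)** *If they are proximal, then*
$$(1-\varepsilon)w\le b(\theta)\le(1+\varepsilon)w .$$
*If moreover $m\ge(w/\rho)^2$, the same bounds hold for $\sqrt{L+1}\,b^{\rm all}(\theta)$.*

*Proof.* See Appendix B.2.

**Remark 2.1 (The law extends beyond lazy training).** When $m\ll w^2$, a typical solution has $|W_1x_i|\ge b(\theta)\gg\sqrt m$, so its features are far from those of a random network. Some restriction on the perturbed layers is necessary there. Conditioning does not change the law of $|W_{L+1}|$, and $b^{\rm all}\le|W_{L+1}|\approx\sqrt m$.

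Now let $\mathcal S$ be a second family of perturbation sets $S(x)$, fixed in advance and never used in training. Put

$$(\lambda_-,\lambda_+)=\begin{cases}(1-\varepsilon,\ 1+\varepsilon)&\text{if the sets }A(x)\text{ are proximal},\\ (c_0/2,\ 3\Lambda)&\text{if they are centered}.\end{cases}$$

**Theorem 3** (Threshold for unforeseen shifts). *Assume the Condition, and let every $S(x)$ have radius at most $\rho$. Let $\theta$ be a typical solution for $\mathcal A$. Parts (A) and (B) hold with probability at least $1-3e^{-\varepsilon w^2/3}$.*

**(A)** *If $w(S(x_i))\le\lambda_-w$ for all $i$, then $\theta\in\Theta_{\mathcal S}$.*

**(B)** *If every $S(x_i)$ is proximal and $w(S(x_i))\ge\lambda_+w$, then $\theta\notin\Theta_{\mathcal S}$.*

**(C)** *Let the training set be i.i.d. from $\mathcal D$ and satisfy the Condition almost surely. Suppose that $w(S(x))\le\lambda_-w$ for all $x$. With probability at least $1-\delta-e^{-w^2}$ over the sample and $\theta$, the classification error satisfies*

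$$\mathcal E_{\mathcal T}(\theta)\le\frac{\Lambda^2w^2+\log(1/\delta)}{N}+e^{-w^2}$$

*simultaneously for all targets $\mathcal T$ obtained from $\mathcal D$ by moving each $x$ within $x+S(x)$. The move may depend on $\theta$.*

*Proof.* See Appendix B.3.

**Remark 3.1 (No overlap is needed).** Part (C) applies even when $\mathcal T$ has total variation distance $1$ from both the clean and the augmented distribution. Some bound on the radius of $S(x)$ is necessary, since a single vector that moves $x$ into the other class has Gaussian width zero.

## 4. Examination of Common Perturbation Families

The table compares the PSA radius with the Gaussian width. The last column is asymptotic as $n$, $k$ or $M$ grows.

| Perturbation set | PSA radius $\gamma_{\mathcal A}$ | Gaussian width |
|---|---|---|
| $\ell_2$ ball of radius $\gamma$ | $\gamma$ | $\gamma\sqrt n$ |
| Sphere of radius $\gamma$ | $0$ | $\gamma\sqrt n$ |
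| $\ell_\infty$ ball of radius $r$ | $r$ | $rn\sqrt{2/\pi}$ |
| Ball of radius $\gamma$ in a $k$-dimensional subspace | $0$ | $\gamma\sqrt k$ |
| $M$ orthogonal vectors of length $\gamma$ | $0$ | $\gamma\sqrt{2\log M}$ |

For proximal sets, Theorem 3 has the following consequences.

**Robustness appears in directions that were never perturbed.** Augmenting in a $k$-dimensional subspace, such as a frequency band, gives $\ell_2$ robustness of radius $(1\pm O(\varepsilon))\gamma\sqrt{k/n}$ in all of $\mathbb R^n$. Thus PSA is not necessary.

**The inscribed ball can be far too pessimistic.** An $\ell_\infty$ augmentation of radius $r$ gives $\ell_2$ robustness of radius $(1\pm O(\varepsilon))r\sqrt{2n/\pi}$. Set inclusion gives only $r$.

**A small hole does not matter in a wide network.** A sphere gives the same flatness and robustness as the ball it bounds, although the clean input is never presented.

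## 5. Discussion and Future Work

The results support the chain from augmentation to flatness to robustness, with Gaussian width in place of the PSA radius. They have three limitations.

- Theorems 2 and 3 concern typical solutions. Theorem 1 covers an optimizer while it stays in the ball, but we do not prove that SGD does so.
- We treat binary classification with fully connected, bias-free networks. Convolutional networks remain open.
- The constants are not of practical size, and we report no experiments. For the sharp law the proof permits $\rho=c(\varepsilon/\Lambda)^{10}$. For larger perturbations or harder tasks, a network may specialize to its augmentation. Limited transfer is indeed observed in practice (Kang et al., 2019).

## 6. Related Works

### 6.1 Augmentations and Model Robustness

Recent analyses of augmentation include information-theoretic bounds (Bouyahia et al., 2026) and asymptotics for random feature regression (Morisset et al., 2026). Fawzi et al. (2016) relate adversarial robustness to robustness in a *random* subspace through the factor $\sqrt{k/n}$, assuming a decision boundary of small curvature. Theorem 3 treats fixed sets of general shape and assumes no curvature bound.

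### 6.2 Flat Minima and Robustness

Ma and Ying (2021) and Petzka et al. (2021) absorb a perturbation of a layer's input into its weights. Walter et al. (2025) use this idea to derive local robustness from flatness. For the first layer, that argument certifies an input radius of $b/\|W_1\|$, which near initialization is about $b/(\sqrt n+\sqrt m)$. Theorem 1 gives the sharp value $b/\sqrt n$ at every width, together with the converse. Zhang et al. (2024) prove a duality between sharpness-aware and adversarial training for linear models on Gaussian data.

### 6.3 Other Related Works

The closest technical results show that random networks have adversarial examples at $\ell_2$ distance about $n^{-1/2}$ (Bartlett et al., 2021; Montanari and Wu, 2022). Wang et al. (2022) extend this to lazily trained two-layer networks. We borrow Gaussian conditioning and the counting of sign changes from this line of work. Theorem 1 covers general perturbation sets, all widths and growing distances from initialization, and it identifies the leading constant.

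Solutions sampled by volume are studied by Chiang et al. (2023) and Buzaglo et al. (2024). The counting step in Theorem 3(C) is the standard one (McAllester, 1999). The mechanism behind Theorem 2 resembles entropic repulsion of Gaussian fields (Bolthausen et al., 1995). For convex sets, our narrow case rests on the Dvoretzky–Milman theorem. Combining a small-ball estimate with a net, as in Lemma 4, follows Klartag and Vershynin (2007).

## 7. Conclusion

In the regimes studied here, the Gaussian width of an augmentation determines the flat radius of a typical ReLU network that fits it. The same number marks the boundary between the small unforeseen shifts that the network survives and those that it does not.

## Appendix A. Standard Tools

Let $Z$ be an $m\times n$ standard Gaussian matrix, and let $\Phi$ be the normal distribution function. For G1–G4 and Maurey's covering bound, see Vershynin (2018).

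**G1 (Isoperimetry and concentration).** The $r$-neighborhood of a set of Gaussian measure $\Phi(z)$ has measure at least $\Phi(z+r)$. A $K$-Lipschitz function of $g$ has variance at most $K^2$. It deviates from its mean by more than $Kt$ with probability at most $2e^{-t^2/2}$.

**G2 (Sudakov–Fernique).** If $\psi$ is $K$-Lipschitz on $A$, then $w(\psi(A))\le Kw(A)$.

**G3 (Sudakov).** $A$ contains an $s$-net of size at most $\exp(Cw(A)^2/s^2)$.

**G4 (Chevet–Gordon).** $\mathbb E\max_{a\in A}|Za|\le w(A)+\operatorname{rad}(A)\sqrt m$. The maximum is $\operatorname{rad}(A)$-Lipschitz in $Z$.

**G5 (Shifts).** If $G=-G$, then $\mu(G+v)\ge e^{-|v|^2/2}\mu(G)$, by Jensen's inequality.

**G6 (Latała–Oleszkiewicz).** Let $K$ be symmetric and convex, with inradius $r$ and $\mathbb P(g\in K)\le1/2$. Then $\mathbb P(g\in sK)\le(2s)^{r^2/4}$ for $0<s\le1$.

**G7 (Daniely–Frostig–Singer).** Let $k_L$ be the $L$-fold composition of $t\mapsto(\sqrt{1-t^2}+(\pi-\arccos t)t)/\pi$. For unit $x,x'$ and $0<\xi\le c$, we have $|\langle h_L(x),h_L(x')\rangle-k_L(\langle x,x'\rangle)|\le\xi$ with $\mu$-probability at least $1-Ce^{-c\xi^2m}$.

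Finally, fix the layers after the first. Let $V_y\subset\mathbb R^m$ be the set of values of $u_1$ for which $yf\le0$. This set is closed and contains $0$, and for $x\ne0$,

$$b(x;\theta)=\operatorname{dist}(W_1x,V_y)/|x|.\tag{2}$$

## Appendix B. Proofs of Theorems

### B.1 Proof of Theorem 1

A narrow first layer maps $A$ onto an approximate ball. A wide network is approximately linear on $A$. The two regimes together cover all widths.

**Lemma 1.** *If $\operatorname{rad}(A)\le r$ and $v\in\mathbb R^m$ has $|v|\le w(A)$, then $\mathbb E\operatorname{dist}(v,ZA)\le r\sqrt m$.*

*Proof.* Write $v=\lambda w(A)e$ with $|e|=1$ and $\lambda\in[0,1]$. With independent standard Gaussian $g,g',Z'$, realize

$$Z=e\big(\lambda g+\sqrt{1-\lambda^2}\,g'\big)^\top+(I-ee^\top)Z'.$$

Let $a^*$, a function of $g$ alone, maximize $\langle g,a\rangle$ over $A$. Then $\langle g,a^*\rangle$ has mean $w(A)$ and variance at most $r^2$. Hence

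$$\mathbb E|Za^*-v|^2\le\lambda^2r^2+(1-\lambda^2)r^2+(m-1)r^2=mr^2.\qquad\square$$

**Proof of Theorem 1 when $m<R^2/\eta^{16}$.** Put $r=\eta^{10}$, so that $r\sqrt m\le\eta^2R$. Let $Z$ be the first layer of $\theta_0$, and let $B\subset\mathbb R^m$ be the ball of radius $w(A)$ about $0$.

The ball $B$ has an $\eta R$-net of size at most $(3/\eta)^m$. By Lemma 1, G1 and a union bound, every net point is within

$$r\big(\sqrt m+\sqrt{2m\log(3/\eta)}+R\big)\le C\eta R$$

of $ZA$. By G4 and G1, $\max_A|Za|\le w(A)+C\eta R$ and $|Zx|\le\sqrt m+R$. These events fail with probability at most $Ce^{-R^2/2}$.

Replacing $Z$ by $W_1$ moves each point $Za$ by at most $rR$. So $W_1A$ is within Hausdorff distance $C\eta R$ of $B$.

The function $\beta=\operatorname{dist}(\cdot,V_y)$ is $1$-Lipschitz, and $\min_{v\in B}\beta(u+v)=(\beta(u)-w(A))_+$. Therefore

$$\min_{a\in A}\beta(W_1(x+a))=(b(x;\theta)-w(A))_+\pm C\eta R .$$

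Since $\beta(W_1(x+a))\le|W_1(x+a)|\le C(\sqrt m+R)$, dividing by $|x+a|=1\pm r$ as in (2) changes each term by at most $C\eta R$. This proves (A).

Suppose $A$ is convex and $w(A)>C\eta R$, since (B) is otherwise trivial. Comparing support functions shows that $W_1A$ contains the ball of radius $w(A)-C\eta R$. If $\theta$ fits $A$, then $W_1x+W_1A$ avoids $V_y$, which gives (B). $\square$

**Lemma 2** (Uniform linearization). *Let $|x|=1$, $\operatorname{rad}(A)\le r$ and $w(A)\le R$. Suppose that $R,t\ge1$ and $r+(R+t)/\sqrt m\le\alpha\le c$. Let $J=(J_1,\dots,J_{L+1})$ and $q_0$ be the gradients of $f$ in $\theta$ and in $x$ at $(x,\theta_0)$. On an extension of the probability space there is a standard Gaussian vector $g_0$ such that, with probability at least $1-Ce^{-t^2/2}$:*

1. *$|f(x;\theta_0)|\le Ct$, and $|J_l|=1\pm C\alpha$ for every $l$.*
2. *$q_0=|J_1|g_0+e_0$, where $e_0$ is parallel to $x$ and $|e_0|\le Ct$.*
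3. *For all $a\in A\cup\{0\}$ and $|\Delta|\le R$,*
$$\big|f(x+a;\theta_0+\Delta)-f(x;\theta_0)-\langle J,\Delta\rangle-\langle q_0,a\rangle\big|\le C\alpha^{1/8}(R+rt).$$

*Proof.* Add $0$ to $A$, after which $w(A)\le2R$. Unprimed quantities refer to $(x,\theta_0)$. Let $\mathcal F_l$ be generated by $W_1,\dots,W_l$. We discard $O(L)$ events, each of probability at most $Ce^{-t^2/2}$.

*Step 1: the network at $x$.* Given $\mathcal F_{l-1}$, the vector $u_l$ is distributed as $|h_{l-1}|g$. Let $D_l=\operatorname{diag}(\mathbf 1_{u_l>0})$. By G1 and Hoeffding's inequality, we may assume that

- $|h_l|=1\pm C\alpha$ and $\operatorname{tr}D_l=(1/2\pm\alpha)m$;
- at most $C\alpha^{2/3}m$ coordinates of $u_l$ lie in $[-\alpha^{2/3},\alpha^{2/3}]$;
- $\|W_l\|\le3\sqrt m$ for $l\ge2$.

Define $p_{L+1}=1$, $q_l=W_{l+1}^\top p_{l+1}$ and $p_l=\sqrt{2/m}\,D_lq_l$. Then $J_l=p_lh_{l-1}^\top$, and $\langle q_l,h_l\rangle=f$ by homogeneity.

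Given $\mathcal F_l$, the vector $p_{l+1}$ depends on $W_{l+1}$ only through $W_{l+1}h_l$. It is therefore independent of the restriction of $W_{l+1}$ to $h_l^\perp$. Adding an independent Gaussian coordinate along $h_l$, we obtain

$$q_l=|p_{l+1}|g_l+e_l,\qquad e_l=\big(f-|p_{l+1}|\langle g_l,h_l\rangle\big)h_l/|h_l|^2,$$

where $g_l$ is standard Gaussian and independent of $\mathcal F_l$.

Given $\mathcal F_L$, we have $f\sim N(0,|h_L|^2)$, so $|f|\le Ct$. Also $|\langle g_l,h_l\rangle|\le Ct$ and $\sqrt{2/m}\,|D_lg_l|=1\pm C\alpha$. Downward induction gives $|e_l|\le Ct$ and $|p_l|=1\pm C\alpha$. This proves items 1 and 2.

*Step 2: an exact expansion.* Primes refer to $(x+a,\theta_0+\Delta)$. Put

$$\delta_l(a,\Delta)=u_l'-u_l,\qquad z_l(a,\Delta)=\sigma(u_l+\delta_l)-\sigma(u_l)-D_l\delta_l .$$

We have $\delta_{l+1}=W_{l+1}(h_l'-h_l)+\Delta_{l+1}h_l'$ and $h_l'-h_l=\sqrt{2/m}\,(D_l\delta_l+z_l)$. Pairing with $p_{l+1}$ and telescoping gives

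$$f'-f=\langle q_0,a\rangle+\sum_{l=1}^{L+1}\langle p_l,\Delta_lh_{l-1}'\rangle+\sqrt{2/m}\sum_{l=1}^L\langle q_l,z_l\rangle.\tag{3}$$

By G4 and G1, $|\delta_1|\le C\alpha\sqrt m$ uniformly in $(a,\Delta)$. Induction gives $|\delta_l|\le C\alpha\sqrt m$ and $|h_l'-h_l|\le C\alpha$. So the first sum in (3) equals $\langle J,\Delta\rangle\pm C\alpha R$. It remains to bound the second.

*Step 3: the remainders are sparse.* Each coordinate of $z_l$ is a $1$-Lipschitz function of the same coordinate of $\delta_l$. It vanishes unless $|\delta_{l,j}|\ge|u_{l,j}|$. At most $|\delta_l|^2/\alpha^{4/3}$ coordinates of $\delta_l$ exceed $\alpha^{2/3}$ in modulus. With Step 1, this shows that $z_l$ has at most $k=\lceil C\alpha^{2/3}m\rceil$ nonzero coordinates.

Let $|v|_*$ be the Euclidean norm of the $2k$ coordinates of $v$ of largest modulus, and put $\nu=\alpha^{1/8}$. Then

$$\mathbb E|g|_*\le C\sqrt{k\log(em/k)}\le C\nu^2\sqrt m .$$

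Hence we may assume that $|q_l|_*\le C\nu^2\sqrt m$.

*Step 4: reduction to a net.* Put $s=R/(\nu\sqrt m)$. By G3, $A$ has an $s$-net $A_0\ni0$ with $\log|A_0|\le C\nu^2m$. Apply G4 and G1 to the vectors of $A-A$ of length at most $s$. This gives $|W_1(a-a_0)|\le CR/\nu$ whenever $a_0$ is a net point nearest to $a$.

By induction, $|\delta_l(a,\Delta)-\delta_l(a_0,0)|\le CR/\nu$. The difference of the two remainders has at most $2k$ nonzero coordinates, so

$$m^{-1/2}\big|\langle q_l,z_l(a,\Delta)-z_l(a_0,0)\rangle\big|\le m^{-1/2}|q_l|_*\cdot CR/\nu\le C\nu R .$$

*Step 5: the net.* Let $a,\bar a\in A_0$. Given $\mathcal F_{l-1}$, the vector $\delta_l(a,0)-\delta_l(\bar a,0)$ is distributed as $d\cdot g$, where $d=|h_{l-1}(x+a)-h_{l-1}(x+\bar a)|$. Apply G1 with deviation $C\nu\sqrt m$, and take a union bound over pairs. Each such vector then has norm at most $Cd\sqrt m$ and $*$-norm at most $C\nu d\sqrt m$.

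By induction, the first bound gives $d\le C|a-\bar a|$. The second bound and Step 3 then give

$$|z_l(a,0)-z_l(\bar a,0)|\le C\nu\sqrt m\,|a-\bar a|\qquad(a,\bar a\in A_0).$$

This event is $\mathcal F_l$-measurable, $g_l$ is independent of $\mathcal F_l$, and $z_l(0,0)=0$. Applying G2 and G1 conditionally on $\mathcal F_l$ yields

$$m^{-1/2}\max_{a\in A_0}|\langle g_l,z_l(a,0)\rangle|\le C\nu(R+rt).$$

The term $e_l$ contributes at most $C\nu rt$. Substituting into (3) proves item 3. $\square$

**Proof of Theorem 1 when $m\ge R^2/\eta^{16}$.** Apply Lemma 2 with $(4\sqrt{L+1}+7)R$ in place of $R$, and with $t=\eta R$ and $\alpha=C\eta^8$. By item 2 and G1,

$$\max_{a\in A}\langle\pm q_0,a\rangle=w(A)\pm C\eta R\tag{4}$$

for both signs of $q_0$.

Let $\ell(a)=y(\langle J,\theta-\theta_0\rangle+\langle q_0,a\rangle)$, so that $|\ell(a)|\le(2\sqrt{L+1}+2)R$. For $a\in A\cup\{0\}$ and $|\Delta|\le(4\sqrt{L+1}+6)R$, the lemma gives

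$$yf(x+a;\theta+\Delta)=\ell(a)+y\langle J,\Delta\rangle\pm C\eta R .$$

Cauchy–Schwarz now bounds the flat radii from below. Moving along $-yJ_1$ or $-yJ$ bounds them from above. Thus

$$b(x+a;\theta)=\ell(a)_+\pm C\eta R,\qquad b^{\rm all}(x;\theta)=\ell(0)_+/\sqrt{L+1}\pm C\eta R .$$

By (4), $\min_A\ell=\ell(0)-w(A)\pm C\eta R$. This gives (A) and (C). If $\theta$ fits $A$, then $\min_A\ell\ge-C\eta R$, which gives (B). $\square$

### B.2 Proof of Theorem 2

**Lemma 3** (Flatness is expensive). *For $0\le s\le s'$,*
$$\mu(b(\theta)>s')\le e^{-(s'^2-s^2)/2}\,\mu(b(\theta)>s).$$

*Proof.* Condition on all layers but the first. Write $\mathbb P(b>s)=\Phi(-z(s))$, and assume that $\mathbb P(b>s')>0$.

The sets $V_1$ and $V_{-1}$ cover $\mathbb R^m$, so one of them has Gaussian measure at least $1/2$. Each $W_1x_i$ is standard Gaussian and both labels occur. Hence $z(0)\ge0$.

By (2), $b$ is $1$-Lipschitz in $W_1$. So G1 gives $z(s)\ge s$ and $z(s')\ge z(s)+d$, where $d=s'-s$. Shifting the variable of integration shows that $\Phi(-z-d)\le e^{-zd-d^2/2}\Phi(-z)$. Apply this with $z=z(s)$, and integrate over the later layers. $\square$

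The next lemma treats augmentations too large for Theorem 1.

**Lemma 4.** *For every $M\ge1$ there are $c_0,w_0>0$, depending only on $L$ and $M$, with the following property. If $A$ is centered, $w=w(A)\ge w_0$ and $|x|=1$, then for all $n$, $m$ and $y$,*
$$\mu\big(\theta\text{ fits }A\text{ at }(x,y)\text{ and }b(x;\theta)<c_0w\big)\le e^{-Mw^2}.$$

*Proof.* Let $a_0$ maximize $\langle a,x\rangle$ over $A$. By symmetry and convexity, $A\subset2(A\cap x^\perp)+[-a_0,a_0]$. So $w(A\cap x^\perp)\ge(w-1)/2\ge w/3$. After replacing $M$ by $9M$, we may assume that $A\subset x^\perp$.

Put $t=2\sqrt M\,w$, and call an event *negligible* if its probability is at most $Ce^{-2Mw^2}$. For large $w$ we may discard $O(L)$ such events. All constants below depend only on $L$ and $M$.

Let $H(v)=\max_{a\in A}\langle v,a\rangle$. The set $\{H\le w/2\}$ has inradius at least $w/2$, and by G1 its Gaussian measure is at most $1/2$. By G6,

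$$\mathbb P(H(g)\le sw)\le(4s)^{w^2/16}\qquad(0<s\le1/4).\tag{5}$$

*Step 1: large $m$.* Fix $s$ for which the event in (5) is negligible. For a small constant $\lambda$, apply Lemma 2 to $\lambda A\subset A$, with $r=\lambda$, $R=\lambda w$, $\alpha=2\lambda$ and $\theta_0=\theta$. This is permitted when $m\ge M_1w^2$, where $M_1=(1+2\sqrt M/\lambda)^2$.

Note that $e_0\perp A$. Outside negligible events, if $\theta$ fits $A$ then

$$yf(x;\theta)\ge\lambda sw/2-C\lambda^{9/8}\sqrt M\,w\ge\lambda sw/4,$$

provided $\lambda$ is small enough. Since $\|W_l\|\le3\sqrt m$ for $l\ge2$, the output is $C$-Lipschitz in $u_1$. So $b(x;\theta)\ge c\lambda sw$, as required. From now on, assume that $m<M_1w^2$.

*Step 2: a nearby error lies in a large convex set of errors.* We claim the following, outside a negligible event determined by $(u_1,W_2,\dots,W_{L+1})$. If $b(x;\theta)<c_0w$, then these variables determine

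- a vector $\delta$ with $|\delta|\le c_0w$,
- a subspace $E\subset\mathbb R^m$ with $\dim E\le w^2/100$, and
- a linear map $T:\mathbb R^m\to\mathbb R^{Lm}$ with $\|T\|\le K$,

such that

$$u_1+\delta+Q\subset V_y,\qquad Q=\{v\in E^\perp:\|Tv\|_\infty\le1\}.\tag{6}$$

Here $c_0$ is any sufficiently small constant, and $K$ does not depend on it.

Let $u_1+\delta$ be a point of $V_y$ nearest to $u_1$. If $m\le w^2/100$, take $E=\mathbb R^m$ and $T=0$.

Otherwise we may assume that $\sqrt{2/m}\,\|W_l\|\le K_1$ for $l\ge2$, with a constant $K_1\ge1$. Put $k=\lfloor w^2/(1000L)\rfloor$. The probability that more than $k$ neurons of layer $l$ have $|u_{l,j}|<s_0|h_{l-1}|$ is at most $2^ms_0^k$. This is negligible for a small constant $s_0$.

Let $l_*$ be the first layer with at most $2k$ positive preactivations, and let $l_*=L$ if there is none. For $l<l_*$ we then have $|h_l|\ge s_0\sqrt{2k/m}\,|h_{l-1}|$. So there is a constant $s_1>0$ such that, in every layer $l\le l_*$, all but $k$ neurons satisfy $|u_{l,j}|\ge2s_1$.

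Passing from $u_1$ to $u_1+\delta$ changes each $u_l$ by at most $K_1^Lc_0w$ in norm. For small $c_0$, at most $k$ of its coordinates change by more than $s_1$.

Call these two groups of neurons *pinned*. There are at most $2k$ of them in each layer $l\le l_*$. Every other preactivation in those layers keeps its sign and has modulus at least $s_1$ at $u_1+\delta$. If layer $l_*$ has at most $2k$ positive preactivations at $u_1$, pin those as well. Otherwise pin the output.

Freeze the ReLU gates at their values at $u_1+\delta$. The preactivations and the output become linear functionals on $\mathbb R^m$. Let $E$ be the span of the pinned functionals, so that $\dim E\le5Lk\le w^2/100$. Let $T$ list the unpinned functionals of layers $l\le l_*$, divided by $s_1$ and padded with zeros. Then $\|T\|\le K:=\sqrt L\,K_1^L/s_1$.

Let $v\in Q$. By induction over layers, adding $v$ to $u_1+\delta$ leaves the pinned values unchanged and carries no unpinned preactivation of a layer $l\le l_*$ across zero. So either $h_{l_*}$ or the output is unchanged. In both cases the output is unchanged, which proves (6).

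*Step 3: the augmentation meets that set.* Condition on $(u_1,W_2,\dots,W_{L+1})$. The restriction $Z$ of $W_1$ to $x^\perp$ is still standard Gaussian. If $\theta$ fits $A$, the compact convex set $ZA$ misses $\delta+Q$. Separating the two sets, and using $Q=-Q$, gives a unit vector $e$ with

$$H(Z^\top e)+\sup_{v\in Q}\langle e,v\rangle<\langle e,\delta\rangle\le c_0w .$$

Both terms on the left are nonnegative. It therefore suffices to show that, outside a negligible event, $H(Z^\top e)\ge c_0w$ for all $e$ in

$$U=\Big\{e:\ |e|=1,\ \sup_{v\in Q}\langle e,v\rangle\le c_0w\Big\}.$$

By linear programming duality, every $e\in U$ lies in $E+T^\top z$ for some $z$ with $\|z\|_1\le c_0w$. Fix $\zeta\in(0,1)$. Maurey's bound covers this $\ell_1$ ball by $\binom{2Lm+j}{j}$ Euclidean balls of radius $\zeta/K$, where $j=\lceil(c_0wK/\zeta)^2\rceil$. Since $m<M_1w^2$, their number is at most $e^{w^2}$ once $c_0$ is small in terms of $\zeta$ and $w$ is large.

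Thus $U$ lies within distance $\zeta$ of $e^{w^2}$ translates of $E$. Covering the part of each translate within distance $2$ of the origin, we find a $4\zeta$-net of $U$, contained in $U$, of size at most $e^{w^2}(5/\zeta)^{w^2/100}$.

By G4 and G1, outside a negligible event the map $e\mapsto H(Z^\top e)$ is $K_2w$-Lipschitz, where $K_2=1+\sqrt{M_1}+2\sqrt M$. By (5), the probability that some net point has $H(Z^\top e)\le5K_2\zeta w$ is at most

$$e^{w^2}(5/\zeta)^{w^2/100}(20K_2\zeta)^{w^2/16}.$$

Since $1/16>1/100$, we can choose $\zeta$ to make this negligible. Then $H(Z^\top e)\ge K_2\zeta w$ on all of $U$. Finally choose $c_0\le K_2\zeta$ small enough for the earlier requirements. $\square$

**Proof of Theorem 2.** Without augmentation the solution set is $\{b(\theta)>0\}$. So (A) is Lemma 3 with $s=0$.

*Constants.* Take $c_0<1$ from Lemma 4 with $M=8\Lambda^2$, and put

$$R=4\Lambda w,\qquad\tau=\min\Big\{\frac{\varepsilon}{8\sqrt{L+1}},\ \frac{c_0}{4}\Big\}.$$

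The second entry is needed only for centered augmentations. Choose $\eta=c\tau/\Lambda$ so that $\eta^2\le1/(4\Lambda)$ and the error $C\eta R$ in Theorem 1 is at most $\tau w$. Set $\rho=\eta^{10}$. Then $m\ge(w/\rho)^2$ implies that the network is wide. Take $w_0$ large enough that Lemma 4 applies and Theorem 1 holds with probability at least $1/2$.

*Exceptional sets.* The conclusions of Theorem 1 are statements about $\theta$ alone. They hold on the $R$-neighborhood of a set of measure at least $1/2$. By G1, they fail on a set of measure at most $e^{-R^2/2}=e^{-8\Lambda^2w^2}$.

Let $\mathcal B_{x,y}$ be this failure set for $A(x)$ in the proximal case, and the event of Lemma 4 in the centered case. For Theorem 3 we also include in it the failure set of Theorem 1 for $S(x)$. Thus $\mu(\mathcal B_{x,y})\le2e^{-8\Lambda^2w^2}$. By the Condition, the union $\mathcal B$ over the training points satisfies

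$$\mu(\mathcal B)\le e^{-6w^2}\mu(\Theta_{\mathcal A}).$$

*Lower bounds.* If $\theta\notin\mathcal B_{x,y}$ fits $A(x)$, then

$$b(x;\theta)\ge c_0w\ \ \text{(centered)},\qquad b(x;\theta)\ge(1-\tau)w\ \ \text{(proximal)}.\tag{7}$$

*Upper bounds.* Lemma 3 gives $\mu(b>2\Lambda w)\le e^{-2\Lambda^2w^2}\le e^{-w^2}\mu(\Theta_{\mathcal A})$. With (7), this proves (B).

In the proximal case, Theorem 1(A) shows that $\{b>(1+\tau)w\}\subset\Theta_{\mathcal A}\cup\mathcal B$. This set therefore has measure at most $2\mu(\Theta_{\mathcal A})$. Since $\tau\le\varepsilon/8$, Lemma 3 gives

$$\mu\big(b>(1+\varepsilon/2)w\big)\le2e^{-3\varepsilon w^2/8}\mu(\Theta_{\mathcal A}).\tag{8}$$

With (7), this proves the bounds on $b$ in (C). The bounds on $b^{\rm all}$ follow from Theorem 1(C) and the choice of $\tau$. $\square$

### B.3 Proof of Theorem 3

**(A)** Suppose that $\theta\notin\mathcal B_{x,y}$ fits $A(x)$. By (7), $b(x;\theta)>(\lambda_-+\tau)w$. By Theorem 1(A), $\theta$ fits $S(x)$. Apply this at every training point.

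**(B)** We may assume that $w(S(x_i))\le R$, by passing to a subset of Gaussian width in $[\lambda_+w,R]$. If the set is convex, shrink it toward one of its points. Otherwise build a finite subset one point at a time. Each new point adds at most $\rho$ to the Gaussian width.

If $\theta\in\Theta_{\mathcal S}\setminus\mathcal B$, Theorem 1(B) gives $b(\theta)\ge(\lambda_+-\tau)w$. This exceeds $2\Lambda w$ in the centered case and $(1+\varepsilon/2)w$ in the proximal case. The upper bounds in B.2 exclude this with the stated probability.

**(C)** Put $p=(\Lambda^2w^2+\log(1/\delta))/N$. Let $G_1$ be the set of $\theta$ that fail to fit $A(x)$ with $\mathcal D$-probability greater than $p$. By Fubini's theorem, $\mathbb E\,\mu(G_1\cap\Theta_{\mathcal A})\le e^{-pN}$. So by (1), a typical solution lies in $G_1$ with probability at most $\delta$.

Let $G_2=\{\theta:\mathbb P_{\mathcal D}(\theta\in\mathcal B_{x,y})>e^{-w^2}\}$. By Fubini's theorem and Markov's inequality, $\mu(G_2)\le2e^{-7\Lambda^2w^2}$. By (1), a typical solution lies in $G_2$ with probability at most $e^{-w^2}$.

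For $\theta\notin G_1\cup G_2$, the argument in (A) shows that $\theta$ fits all of $S(x)$ with $\mathcal D$-probability at least $1-p-e^{-w^2}$. This bounds the error on every permitted target. $\square$

### B.4 Proof of Proposition 1

Let $X=\bigcup_i(x_i+A(x_i))$. Since $F$ is $1$-Lipschitz and $F(0)=0$, the points of $X$ have norms in $[\kappa,2]$, and points with opposite labels are at least $2\kappa$ apart. By G1 and $\log(2N)\le w^2$, we have $w(X\cup\{0\})\le Cw$. Let $K=K(L,\kappa)$ be a large constant.

**Case $m\ge Kw^2$.** The power series of $k_L$ has nonnegative coefficients, which are positive in degree $1$ and in every even degree. Approximate $\sigma(t)=(t+|t|)/2$ on $[-1,1]$, within $\kappa/4$, by a polynomial $P$ that uses only those degrees.

The function $\sum_j\alpha_jP(\langle v_j,\cdot\rangle)$ has margin $\kappa/4$ on the normalized points of $X$. Its norm in the reproducing kernel Hilbert space of $k_L$ is bounded in terms of $L$ and $\kappa$. Hence every convex combination of the label-signed kernel features of those points has norm at least $2\kappa'$, for some $\kappa'=\kappa'(L,\kappa)>0$ that we may take small.

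By G3, $X$ has a $\zeta$-net $X_0$ with $\log|X_0|\le Cw^2/\zeta^2$. For $K$ large in terms of $\zeta$ and $\kappa'$, each of the following has probability at least $0.9$ over the hidden layers.

- By G7, the Gram matrix of $h_L$ on the normalized points of $X_0$ is entrywise within $3\kappa'^2$ of the kernel matrix. The convex hull of the signed features is then at distance at least $\kappa'$ from $0$. By homogeneity, some unit vector $v$ satisfies $y\langle v,h_L(x)\rangle\ge\kappa\kappa'$ on $X_0$.
- By G4, $|h_L(x)-h_L(x')|\le C(\zeta+w/\sqrt m)$ for all $x,x'\in X$ with $|x-x'|\le\zeta$.
- We have $w(h_L(X\cup\{0\}))\le Cw$. Indeed, $\mathbb E\,w(W_lY)=\mathbb E|g|\cdot w(Y)\le\sqrt m\,w(Y)$ for fixed $Y$. So by G2 each layer multiplies the expected Gaussian width by at most $\sqrt2$, and Markov's inequality applies.

Choose $\zeta$ small and then $K$ large, so that $v$ has margin $\kappa\kappa'/2$ on all of $X$. Given such hidden layers, the set

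$$\Big\{W_{L+1}:\max_{x\in X}|W_{L+1}h_L(x)|\le C'w\Big\}$$

is symmetric and has measure at least $1/2$ for a suitable $C'$. Its translate by $3C'wv/(\kappa\kappa')$ consists of solutions. Now G5 gives (1).

**Case $m<Kw^2$.** Drop the factors $\sqrt{2/m}$, which do not affect signs. Embed $F$ as a parameter $\theta^*$ whose norm is bounded in terms of $s$ and $L$. It uses $s$ neurons in the first layer, and two neurons carrying $\sigma(\pm F)$ in each later hidden layer.

By G4, there is $K'=K'(L,K)$ such that the symmetric set

$$G=\Big\{\theta:\ \max_{x\in X}|W_1x|\le K'w,\ \ \|W_l\|\le K'w\text{ for }l\ge2\Big\}$$

has measure at least $1/2$. For $\theta\in G$ and $t\ge K'w$, induction over layers shows that the network $\theta^*+\theta/t$ differs from $F$ on $X$ by at most $C(L,s)K'w/t$. This is less than $\kappa$ when $t=K''w$, with $K''=K''(L,s,\kappa)$. By homogeneity, $G+t\theta^*\subset\Theta_{\mathcal A}$, and G5 gives (1). $\square$
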